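\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\nabla}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\sc #1}\ }
\newcommand{\pf}[1]{\par\bigskip\noindent{\sc Proof of #1}\par\smallskip}

\begin{document}

\begin{center}
{\Large\bf A Convergent Hierarchy of Local Particle Flow Filters\\[1mm]
and Its Optimal Rate}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Can a formula built from derivatives of the prior and the likelihood at the particle carry out Bayes' rule when the problem is not Gaussian? How many derivatives are needed? How does the answer depend on the dimension? We extend the parameterized particle flows of Dai and Daum, which are exact for linear Gaussian problems, to an explicit hierarchy of such formulas. The hierarchy converges to the true posterior for uniformly analytic problems, including multimodal ones. It needs no small parameter, and the diffusion matrix may be fixed arbitrarily or set to zero. If the log-densities have width of analyticity $\tau$ and the homotopy has spectral gap $\gamma$, the member that uses $r$ derivatives satisfies the flow equation in dimension $n$ up to a defect
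\[ \sqrt n\; r^{-2\tau\sqrt\gamma/\pi+o(1)}, \]
uniformly in $n$, and its total variation error obeys the same bound. We then prove that this worst-case defect, with the same exponent and the same factor $\sqrt n$, is the smallest attainable by any drift and diffusion that use $r$ derivatives. In particular, no formula of finite order is exact for all nonlinear problems.
\end{abstract}

\section{Introduction}

Particle flow filters, introduced by Daum and Huang \cite{DH2007}, replace the reweighting step of a particle filter by a motion of the particles along a homotopy from the prior to the posterior. The best known flows, such as the Exact Flow \cite{DHN2010} and the Gromov flow \cite{DHN2018}, are \emph{local}. Their coefficients are formulas in the derivatives of the log-prior and the log-likelihood at the particle, so they require no integral and no normalization constant. A recent account can be found in \cite{BPSS}.

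Dai and Daum \cite{DD} placed these flows in one family with a free diffusion matrix. They proved that the family is exact and stable for linear Gaussian problems, and they proposed the same formulas for general nonlinear filtering. For non-Gaussian problems, the guarantees in the literature are of three kinds. Exact flows can be obtained from a Poisson equation \cite{Reich,YMM}, but its solution depends on the whole density, and the Gibbs flow approximation \cite{HDP} still requires integrals. Annealed Langevin dynamics is local, and it becomes accurate as its diffusion tends to infinity \cite{GTC}. Asymptotic expansions, for example \cite{Kur}, become accurate as a small parameter tends to zero. We know of no earlier sequence of local flows that is proved to converge for a general nonlinear problem while the problem and the diffusion are held fixed.

Our first goal is to construct such a sequence. We add to a flow of the Dai--Daum type a correction that is a polynomial in the derivatives of the log-densities, with coefficients given by a three-term recurrence. The correction vanishes for linear Gaussian problems. For analytic problems, we bound the error of the corrected flow with constants that do not depend on the dimension.

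Our second goal is to find how well \emph{any} local formula can satisfy the flow equation. We prove a lower bound for all drifts and all state-dependent diffusion matrices of a given order, and it matches the upper bound. Thus the class of formulas on which particle flow filters are based contains no exact solution of finite order, it does contain a sequence that converges to one, and the best exponent of convergence is $2\tau\sqrt\gamma/\pi$.

Several ingredients come from other fields. Making a function nearly constant by adding a term of mean zero is the zero-variance principle \cite{AC}, which was applied to driven dynamics in \cite{VJ}. The closest analogue of our construction is local counterdiabatic driving in quantum mechanics, where the inverse of a Liouvillian is replaced by a polynomial \cite{CPSP}, including polynomials that depend on the system only through spectral bounds \cite{FNCLS,MP}. We also use analytic vectors \cite{Nel} and the Mittag-Leffler polynomials \cite{Bat}. The slow rate is related to polynomial approximation with an exponential weight \cite{Lub} and to analytic continuation along a strip \cite{Tre}. The contributions here are the flows, the dimension-free estimate that preserves the full width $\tau$, and the matching lower bound.

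As in \cite{DD}, we study one Bayesian update and assume that derivatives of the prior and the likelihood are available. Section 2 constructs the flows, Section 3 proves convergence, Section 4 identifies special cases, and Section 5 gives the lower bounds. The proofs of the numbered results are collected in the Appendix.

\medskip
\noindent{\em Notations.}

The Euclidean norm of a vector and the Frobenius norm of a tensor are both written $|\cdot|$. The operator norm of a matrix is $\|A\|$. The tensor of $j$-th derivatives in $x$ is $\nb^jF$, and $\nb^{j+1}F[v]$ is the derivative of $\nb^jF$ in the direction $v$. For probability laws, $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$ is the Hellinger distance, which dominates the total variation distance, and $\KL$ is the relative entropy. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Derivation of Higher Order Particle Flows}

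Let $g$ be the prior density on $\R^n$ and let $h$ be the likelihood. Put
\[ U=-\log g,\qquad W=-\log h,\qquad V=U+\lambda W,\qquad p=p_\lambda\propto e^{-V},\qquad \lambda\in[0,1]. \]
Then $p_0$ is the prior and $p_1$ is the posterior. We write $\|\cdot\|_\lambda$ for the norm of $L^2(p_\lambda)$ and $\bar W=\bar W(\lambda)$ for the mean of $W$ under $p_\lambda$. A particle flow is an equation
\begin{equation}\label{flow}
dx=f(x,\lambda)\,d\lambda+q(x,\lambda)\,dw_\lambda,\qquad x(0)\sim g,\qquad Q=qq^T,
\end{equation}
where $w_\lambda$ is a standard Brownian motion. Define
\begin{equation}\label{e}
e=W-\frac1p\dv(pf)+\frac1{2p}\sum_{i,j}\partial_i\partial_j(pQ_{ij}).
\end{equation}
Since $\partial_\lambda p=-(W-\bar W)p$, the homotopy satisfies the Fokker--Planck equation of (\ref{flow}) if and only if $e=\bar W$. The flow equation in Lemma 2.1 of \cite{DD} is the gradient of this identity, $\nb e=0$.

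\stmt{Definition 2.1.}{\em The defect of a flow is
\[ D=\Big(\int_0^1\delta(\lambda)^2d\lambda\Big)^{1/2},\qquad \delta(\lambda)=\|e-\bar W\|_\lambda. \]}

\stmt{Definition 2.2.}{\em A flow is local of order $r$ if $f$ and $Q$ are fixed functions of $\lambda$, of $x$, and of the derivatives of $U$ and $W$ at $x$ of orders $0,\dots,r$. These functions are Borel, and for each $\lambda$ they are of class $C^1$ and $C^2$, respectively, near the arguments that occur.}
\medskip

The normalization of $p$ cancels in (\ref{e}). Hence, for a flow of order $r$, the value $e(x)$ is determined by derivatives of order at most $r+2$ at $x$. An accurate local flow must therefore reconstruct the global quantity $\bar W$ from one point. We will see that analyticity makes this possible. Let $\Lambda,\tau,\gamma$ be positive constants, and consider the following assumptions.

\begin{itemize}
\item[(A1).] $U$ and $W$ are smooth, $U$ and $U+W$ grow at least linearly at infinity, and $\|\nb W\|_\lambda\le\Lambda\sqrt n$ for all $\lambda$. For $F=U$ and $F=W$,
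\begin{equation}\label{an}
|\nb^{j+1}F(x)[v]|\le\Lambda\,j!\,\tau^{1-j}|v|,\qquad j\ge1,\quad x,v\in\R^n.
\end{equation}
\item[(A2).] Every $p_\lambda$ satisfies the Poincar\'e inequality $\gamma\Var_{p_\lambda}(\phi)\le\|\nb\phi\|_\lambda^2$.
\end{itemize}

We call $\tau$ the width of analyticity and $\gamma$ the spectral gap. Neither assumption asks for log-concavity or an invertible Hessian, and $\Lambda$ need not be small. Examples are given in Section 4.

We now construct the flows. Let
\[ \nb^*u=-\dv u+\nb V^Tu,\qquad \cl=\nb^*\nb=-\Delta+\nb V^T\nb. \]
Choose a continuous matrix function $\Gamma(\lambda)$ with $\Gamma+\Gamma^T\ge0$, and consider
\begin{equation}\label{split}
f=u+\Gamma\,\nb\log p,\qquad Q=\Gamma+\Gamma^T.
\end{equation}
The terms containing $\Gamma$ cancel in (\ref{e}), so that $e=W+\nb^*u$. The starting point for $u$ is any affine field $u_0=A(\lambda)x+b(\lambda)$, continuous in $\lambda$, with
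\begin{equation}\label{base}
\|A(\lambda)\|\le\Lambda,\qquad \|u_0\|_\lambda\le\Lambda\sqrt n.
\end{equation}
Natural choices are $u_0=0$ and the Exact Flow of a Gaussian approximation. Put $e_0=W+\nb^*u_0$.

Define polynomials $c_j$ and $\Pi_k$ by
\begin{equation}\label{gen}
\cosh\big(2\sqrt y\,\artanh\sqrt z\big)=\sum_{j\ge0}c_j(y)z^j,\qquad
\Pi_k(y)=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)c_j(y).
\end{equation}
The $c_j$ are the even Mittag-Leffler polynomials in $\sqrt y$. They satisfy $c_0=1$, $c_1=2y$ and
\[ (j+1)(2j+1)c_{j+1}=(2y+4j^2)c_j-(j-1)(2j-1)c_{j-1}. \]
Fix $0<\rho<\tau$, let $\beta=2\rho/\pi$, and for $k\ge1$ set
\begin{equation}\label{PS}
P_k(s)=\frac{\Pi_k\big(\beta^2(\gamma-s)\big)}{\Pi_k(\beta^2\gamma)},\qquad S_k(s)=\frac{1-P_k(s)}s.
\end{equation}
Since $P_k(0)=1$, the function $S_k$ is a polynomial of degree $k-1$.

\stmt{Theorem 2.1.}{\em For smooth $U$ and $W$, the flow (\ref{split}) with
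\begin{equation}\label{uk}
u=u_k=u_0-\nb S_k(\cl)e_0
\end{equation}
is local of order $2k$, and for every choice of $\Gamma$ it satisfies $e=P_k(\cl)e_0$.}
\medskip

The coefficients of $S_k$ depend on $k$, $\rho$ and $\gamma$ only. Nothing is fitted to samples, and no matrix is inverted.

\section{Properties of the Flows}

The first result is that the hierarchy solves the flow equation in the limit.

\stmt{Theorem 3.1.}{\em Assume (A1), (A2) and (\ref{base}). The flow (\ref{split}), (\ref{uk}) satisfies
\begin{equation}\label{upper}
\delta(\lambda)\le C\sqrt n\;k^{-2\rho\sqrt\gamma/\pi},\qquad \lambda\in[0,1],\quad k\ge1,
\end{equation}
where $C$ depends only on $\Lambda,\tau,\rho,\gamma$.}
\medskip

To pass from the defect to the particles, let $\hat p$ denote the law of $x(1)$.

\stmt{Lemma 3.1.}{\em Assume (A1). In (\ref{split}), let $u$ be smooth in $x$, jointly continuous together with its $x$-derivatives, and zero outside a fixed ball. Then
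\[ d_H(\hat p,p_1)\le D/2. \]
If (A2) also holds and $Q(\lambda)\ge q_0I$ with $q_0>0$, then $\KL(p_1\|\hat p)\le D^2/(2q_0\gamma)$.}
\medskip

Bounds of this type are known in related settings \cite{HDP,GTC}. The field $u_k$ can grow polynomially, so we replace it by $\chi(x/R)u_k$, where $\chi$ is smooth, compactly supported and equal to one near the origin. The flow remains local and cannot explode.

\stmt{Theorem 3.2.}{\em Under the assumptions of Theorem 3.1, for every $k$, every $\Gamma$ and all sufficiently large $R$,
\[ d_H(\hat p,p_1)\le C\sqrt n\;k^{-2\rho\sqrt\gamma/\pi}. \]
If $Q(\lambda)\ge q_0I$ with $q_0>0$, then also
\[ \frac1n\KL(p_1\|\hat p)\le\frac C{q_0}\,k^{-4\rho\sqrt\gamma/\pi}. \]
The constant $C$ depends only on $\Lambda,\tau,\rho,\gamma$.}
\medskip

The first estimate includes deterministic flows. For $N$ independent particles and a function $\phi$ with values in $[0,1]$, it shows that the sample mean of $\phi$ estimates the posterior mean with root mean square error at most $d_H(\hat p,p_1)+1/(2\sqrt N)$. This is a non-Gaussian counterpart of the consistency result in Section 3 of \cite{DD}. The second estimate shows what diffusion adds: the order needed for a given error per coordinate does not depend on $n$.

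The spectral gap is needed only for the rate.

\stmt{Theorem 3.3.}{\em There is a sequence $\gamma_k\to0$, depending only on $\Lambda,\tau,\rho$, with the following property. If $\gamma_k$ is used in place of $\gamma$ in (\ref{PS}), then $D\to0$ as $k\to\infty$ for every problem that satisfies (A1) and (\ref{base}). For cutoff radii that grow fast enough, $d_H(\hat p,p_1)\to0$.}
\medskip

In particular, the limit assigns the correct weight to every mode of a multimodal posterior, even when $Q=0$.

\section{Special Cases}

Write $M=\nb^2V$. With a matrix parameter $K$, the family of \cite{DD} is
\begin{equation}\label{ddf}
f=M^{-1}\big[\nb\log h+KM^{-1}\nb\log p\big],\qquad Q=M^{-1}\big(\nb^2W+K+K^T\big)M^{-1}.
\end{equation}

\stmt{Theorem 4.1.}{\em The hierarchy has the following special and limiting cases.
\begin{itemize}
\item[(1).] For a linear Gaussian problem with $u_0$ equal to its Exact Flow, $u_k=u_0$ for all $k$. The flows (\ref{split}) are then exactly the flows (\ref{ddf}), with $K=M\Gamma M-\frac12\nb^2W$.
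\item[(2).] If $u_0=0$, then $u_k=S_k(\cl+M)\nb\log h$, where $\cl$ acts on each component. In particular, $u_1=(\gamma+\beta^{-2})^{-1}\nb\log h$.
\item[(3).] Under the assumptions of Theorem 3.1, $u_k$ converges in $L^2(p_\lambda)$, at the rate (\ref{upper}), to
\[ u_\infty=u_0-\nb\cl^{-1}(e_0-\bar W), \]
which solves $W+\nb^*u_\infty=\bar W$. For $u_0=0$ this is the Poisson equation flow of \cite{Reich}.
\end{itemize}}

For $u_0=0$, the limiting drift is thus formally $(\cl+M)^{-1}\nb\log h$. The drift (\ref{ddf}) with $K=0$ results from dropping $\cl$ in this expression, whereas the hierarchy approximates the whole inverse by a polynomial.

We next describe models to which the results apply.

\medskip\noindent{\em 1. Fixed dimension.} By Cauchy's estimates, (\ref{an}) holds for some $\Lambda$ and $\tau$ whenever $\nb^2F$ has a bounded analytic extension to a tube around $\R^n$. This includes Gaussian mixtures with a common covariance. It also includes every predicted density obtained from a bounded state transition map and nondegenerate additive Gaussian noise.

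\medskip\noindent{\em 2. Many scalar sensors.} Let $F=\sum_i\phi_i(b_i^Tx)$, where the matrix $B$ with rows $b_i^T$ has norm at most one. Suppose each $\phi_i''$ is analytic and bounded by $\Lambda$ in the strip $|\mathrm{Im}\,t|<\tau$. Then $|\nb^{j+1}F[v]|^2=y^TG_jy$, where $y_i=\phi_i^{(j+1)}(b_i^Tx)\,b_i^Tv$ and $G_j$ is the $j$-th entrywise power of $BB^T$. Schur's product inequality gives $\|G_j\|\le1$, so (\ref{an}) holds with constants independent of $n$. Logistic and Student likelihoods are of this form, as are sinusoidal and $\tanh$ sensors in Gaussian noise.

\medskip\noindent{\em 3. Spectral gaps.} Assumption (A2) holds if $M\ge\gamma I$. It also holds uniformly in $n$ for products of one-dimensional homotopies with a common gap, and such products can have $2^n$ modes.

\medskip
The cost of evaluating $u_k$ grows rapidly with $k$. For sparse models, however, it is linear in $n$ at fixed $k$. Indeed, suppose that $U$ and $W$ are sums of terms in boundedly many coordinates, and that each coordinate occurs in boundedly many terms. For $u_0=0$, each component of $u_k$ then involves a number of terms that is bounded in terms of $k$.

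\section{Optimality Analysis}

Some rigidity such as analyticity is necessary. Take a Gaussian prior and compare $W=0$ with a small, smooth, nonnegative bump. Outside the support of the bump, every local flow has the same function $e$ for the two problems, while the two values of $\bar W$ differ. One of the two defects is therefore at least a positive constant, whatever the order.

For analytic problems this argument fails, because no perturbation is invisible on an open set. We use a random likelihood instead. For each distant point, we show that a change in $\bar W$ can be hidden from the first $r+2$ derivatives at that point.

Let $D^*(r,n)$ be the infimum, over local flows of order $r$ in dimension $n$, of the supremum of $D$ over all problems that satisfy (A1) and (A2).

\stmt{Theorem 5.1.}{\em Let $\tau,\gamma>0$ and $\alpha=2\tau\sqrt\gamma/\pi$. There is $\Lambda_0=\Lambda_0(\tau,\gamma)$ such that, for $\Lambda\ge\Lambda_0$ and every $\varepsilon>0$,
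\[ c\,\sqrt n\;r^{-\alpha-\varepsilon}\le D^*(r,n)\le C\sqrt n\;r^{-\alpha+\varepsilon},\qquad r\ge2,\quad n\ge1. \]
The constants depend only on $\Lambda,\tau,\gamma,\varepsilon$. The upper bound is attained by (\ref{uk}) with $u_0=0$. The lower bound holds even for one fixed log-concave prior that is known to the flow.}
\medskip

The exponent has a simple interpretation. For a function that is bounded and analytic in a strip of half-width $\tau$, the first $r$ derivatives at a point give information up to a distance of about $(2\tau/\pi)\log r$. A spectral gap $\gamma$ allows a fraction of about $e^{-2\sqrt\gamma\,t}$ of the coordinates to lie at distance $t$ from the bulk. Hence about $nr^{-2\alpha}$ coordinates are too far away to see it, and each contributes a constant to $D^2$.

The prior in Theorem 5.1 has exponential tails. A finite order is also insufficient for problems that are close to Gaussian.

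\stmt{Theorem 5.2.}{\em Let $g$ be the standard normal density and let $\tau>0$. For every local flow of order $r$ there is a likelihood that satisfies (A1) with $\Lambda=1$, has $\|\nb^2\log h\|\le1/2$ everywhere, and gives
\[ D\ge\sqrt n\,\exp\{-C\log^2(r+2)\}, \]
where $C$ depends only on $\tau$.}
\medskip

For these problems $M\ge I/2$, so the Hessian in (\ref{ddf}) is invertible. Thus neither (\ref{ddf}) nor any refinement of finite order follows the homotopy exactly for all such problems. Table 1 collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Best worst-case value of $D/\sqrt n$ for local flows of order $r$}
\smallskip
\begin{tabular}{|l|l|}
\hline
Class of problems & Defect\\ \hline
Linear Gaussian & zero for $r=2$, by \cite{DD}\\ \hline
(A1) and (A2), $\Lambda\ge\Lambda_0$ & $r^{-2\tau\sqrt\gamma/\pi+o(1)}$\\ \hline
The class in Theorem 5.2 & at least $e^{-C\log^2(r+2)}$, at most a negative power of $r$\\ \hline
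Smooth problems & bounded away from zero\\ \hline
\end{tabular}
\end{table}

These lower bounds concern the defect, that is, the accuracy with which a formula solves the flow equation. They are not lower bounds on the error at $\lambda=1$ alone. That error can also be reduced by increasing $Q$, as the second part of Theorem 3.2 shows.

\section{Conclusions}

We have shown that local particle flows can carry out Bayes' rule to any accuracy for uniformly analytic problems, with any prescribed state-independent diffusion. The flows are explicit, they reduce to the Dai--Daum family in the linear Gaussian case, and their defect per coordinate is bounded independently of the dimension. No formula of finite order is exact, and the exponent $2\tau\sqrt\gamma/\pi$ is the best possible under (A1) and (A2).

Three questions remain open. For strongly log-concave problems, the two bounds in the third row of Table 1 do not match. Sensors with unbounded Hessians, such as the cubic sensor, are not covered by (A1). Finally, our constants can be large and we have assumed exact derivatives, so the behavior of the low orders with a prior estimated from particles requires a separate study.

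\newpage
\begin{center}{\Large\bf Appendix}\end{center}

Under (A1), the densities $p_\lambda$ have exponential tails uniformly in $\lambda$. All functions obtained from $U$, $W$ and $u_0$ by differentiation and multiplication grow at most polynomially. This justifies the integrations by parts below. We begin with three lemmas.

\stmt{Lemma A.1.}{\em The following results are classical.
\begin{itemize}
\item[(a.1)] \cite{BGL} For smooth $V$, the operator $\cl$ is essentially self-adjoint on $C_c^\infty$ in $L^2(p_\lambda)$. It is nonnegative and its kernel consists of the constants. Assumption (A2) means that its spectrum avoids $(0,\gamma)$. Bochner's identity is
\[ \|\cl\phi\|_\lambda^2=\|\nb^2\phi\|_\lambda^2+\int\nb\phi^T(\nb^2V)\nb\phi\;p_\lambda. \]
\item[(a.2)] \cite{BGL} The gap of a product measure is the smallest gap of its factors. Multiplying a density by $e^{-w}$ and normalizing multiplies the gap by at least $e^{-(\sup w-\inf w)}$.
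\item[(a.3)] \cite[Section XIII.5]{Fel} If $a_j\ge0$, $\theta>0$ and $\sum a_jz^j\sim a(1-z)^{-\theta}$ as $z\uparrow1$, then $\sum_{j\le k}a_j\sim ak^\theta/\Gamma(\theta+1)$, where $\Gamma$ here is Euler's function.
\end{itemize}}

\stmt{Lemma A.2.}{\em For $k\ge1$ we have $0<P_k(s)\le1$ on $[0,\gamma]$, and
\[ |P_k(s)|\le Ck^{-\beta\sqrt\gamma}\cosh(\rho\sqrt s),\qquad s\ge\gamma, \]
where $C$ depends only on $\beta\sqrt\gamma$.}

\stmt{Lemma A.3.}{\em Assume (A1) and (\ref{base}), and let $\rho<\tau$. Then
\[ \|\nb e_0\|_\lambda+\sum_{a\ge1}\frac{\rho^{2a}}{(2a)!}\|\cl^ae_0\|_\lambda\le C\sqrt n, \]
where $C$ depends only on $\Lambda,\tau,\rho$.}

\pf{Lemma A.2}
The generating function in (\ref{gen}) equals
\[ \sum_{l\ge0}\frac{(4y)^l}{(2l)!}\,z^l\Big(\sum_{i\ge0}\frac{z^i}{2i+1}\Big)^{2l}. \]
Hence $c_j$ has degree $j$ and nonnegative coefficients. Therefore $\Pi_k$ is increasing and at least one on $[0,\infty)$, which proves the first assertion.

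On the unit disc, $|\mathrm{Im}\artanh\zeta|<\pi/4$. For $y=-t^2$ with $t$ real, the generating function is therefore analytic and bounded by $\cosh(\pi t/2)$ in $|z|<1$. The number $\Pi_k(-t^2)$ is a Fej\'er mean of its Taylor series at $z=1$. The Fej\'er kernel is a probability density, so averaging over $|z|=z_0$ and letting $z_0\uparrow1$ gives
\[ |\Pi_k(-t^2)|\le\cosh(\pi t/2). \]
With $t=\beta\sqrt{s-\gamma}$, the numerator of $P_k(s)$ is at most $\cosh(\rho\sqrt s)$ in absolute value.

For the denominator, put $\theta=\beta\sqrt\gamma$. As $z\uparrow1$,
\[ \cosh\big(2\theta\artanh\sqrt z\big)\sim\tfrac12\,4^\theta(1-z)^{-\theta}. \]
By (a.3), $\Pi_k(\theta^2)\ge\frac12\sum_{j\le k/2}c_j(\theta^2)\ge ck^\theta$. This proves the second assertion.

\pf{Lemma A.3}
Fix $\lambda$ and write $N_j(\phi)=\|\nb^j\phi\|_\lambda$. The function $V$ satisfies (\ref{an}) with $2\Lambda$ in place of $\Lambda$.

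\medskip\noindent{\em Step 1. Derivatives of $e_0$.}
Summing the square of (\ref{an}) over an orthonormal basis bounds $|\nb^jW|$ and $|\nb^jV|$ by $2\Lambda\sqrt n\,(j-1)!\,\tau^{2-j}$ for $j\ge2$. For $j=1$ we have $N_1(W)\le\Lambda\sqrt n$ and $N_1(V)^2=\int\Delta V\,p_\lambda\le2\Lambda n$. Since $e_0=W-\operatorname{tr}A+u_0^T\nb V$, the Leibniz rule gives
\[ |\nb^je_0|\le|\nb^jW|+|\nb^{j+1}V[u_0]|+j\|A\|\,|\nb^jV|. \]
By (\ref{base}), it follows that
\begin{equation}\label{init}
N_j(e_0)\le C\sqrt n\;j!\,\tau^{-j},\qquad j\ge1.
\end{equation}

\noindent{\em Step 2. One application of $\cl$.}
The tensor $\nb^j\cl\phi$ is the sum of $\cl\nb^j\phi$ and of the terms in which $i\ge1$ of the $j$ derivatives fall on $\nb V$. For each $i$ there are $\binom ji$ such terms. Up to a permutation of indices, each one is
\[ \sum_l\partial_l\nb^iV\otimes\partial_l\nb^{j-i}\phi. \]
Fix the indices of $\nb^{j-i}\phi$, apply (\ref{an}) to the vector indexed by $l$, and sum the squares. The norm of the term is then at most $2\Lambda\,i!\,\tau^{1-i}|\nb^{j-i+1}\phi|$. Bochner's identity, applied to each component of $\nb^j\phi$, gives
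\[ \|\cl\nb^j\phi\|_\lambda^2\le N_{j+2}(\phi)^2+2\Lambda N_{j+1}(\phi)^2. \]
Thus, for all $j\ge0$,
\begin{equation}\label{rec}
N_j(\cl\phi)\le N_{j+2}(\phi)+\sqrt{2\Lambda}\,N_{j+1}(\phi)
+2\Lambda\sum_{i=1}^j\frac{j!}{(j-i)!}\,\tau^{1-i}N_{j-i+1}(\phi).
\end{equation}
The dimension does not appear in (\ref{rec}), and the leading coefficient is exactly one.

\medskip\noindent{\em Step 3. Induction.}
Let $\sigma=(\rho+\tau)/2$. Suppose that
\begin{equation}\label{ind}
N_j(\cl^ae_0)\le B_a\,(j+2a)!\,\sigma^{-j-2a}
\end{equation}
for all $j\ge1$. By (\ref{init}), this holds for $a=0$ with $B_0=C\sqrt n$. Now take $j\ge0$ and put $m=j+2a$. For $1\le i\le j$,
\[ \frac{j!}{(j-i)!}\,(m+1-i)!\le(m+1)!. \]
The right side of (\ref{rec}) contains only derivatives of positive order, so (\ref{ind}) gives
\[ N_j(\cl^{a+1}e_0)\le B_a\,(m+2)!\,\sigma^{-m-2}\Big(1+\frac{b_*}{m+2}\Big),\qquad
b_*=\sqrt{2\Lambda}\,\sigma+\frac{2\Lambda\sigma^2}{1-\sigma/\tau}. \]
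Hence (\ref{ind}) holds for $a+1$ and all $j\ge0$, with $B_{a+1}=B_a(1+b_*/(2a+2))$. It follows that $B_a\le B_0(3a)^{b_*/2}$ for $a\ge1$. Taking $j=0$, the series in the lemma is at most
\[ B_0\sum_{a\ge1}(3a)^{b_*/2}(\rho/\sigma)^{2a}\le C\sqrt n. \]
The bound on $\|\nb e_0\|_\lambda$ is (\ref{init}) with $j=1$.

\pf{Theorem 2.1}
The function $e_0$ involves derivatives of order at most one. Each application of $\cl$ raises the order by at most two, so $u_k$ has order at most $2k$. Moreover,
\[ e=W+\nb^*u_k=e_0-\cl S_k(\cl)e_0=P_k(\cl)e_0. \]

\pf{Theorem 3.1}
Integration by parts shows that $e_0$ has mean $\bar W$. Put $\tilde e=e_0-\bar W$. This function is smooth and every $\cl^a\tilde e$ belongs to $L^2(p_\lambda)$. By (a.1), it lies in the domain of every power of the self-adjoint operator $\cl$. Since $P_k(0)=1$, we have $e-\bar W=P_k(\cl)\tilde e$.

Write $\tilde e=\tilde e_-+\tilde e_+$, where the two terms are the spectral projections of $\tilde e$ on $(0,\gamma)$ and on $[\gamma,\infty)$. Lemma A.2 and the Taylor series of $\cosh$ give
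\[ \|P_k(\cl)\tilde e\|_\lambda\le\|\tilde e_-\|_\lambda
+Ck^{-\beta\sqrt\gamma}\Big(\|\tilde e_+\|_\lambda+\sum_{a\ge1}\frac{\rho^{2a}}{(2a)!}\|\cl^ae_0\|_\lambda\Big). \]
We also have $\gamma\|\tilde e_+\|_\lambda^2\le\|\nb e_0\|_\lambda^2$. Lemma A.3 therefore yields
\begin{equation}\label{general}
\delta(\lambda)\le\|\tilde e_-\|_\lambda+C(\Lambda,\tau,\rho,\gamma)\sqrt n\;k^{-\beta\sqrt\gamma}.
\end{equation}
So far (A2) has not been used. Under (A2), $\tilde e_-=0$, and (\ref{upper}) follows.

\pf{Lemma 3.1}
Take a partition $0=\lambda_0<\dots<\lambda_J=1$. On each interval $[\lambda_j,\lambda_{j+1}]$, first solve $dx=u\,d\lambda$. Then, over the same interval, solve
\[ dx=\Gamma(\lambda)\nb\log p_{\lambda_{j+1}}(x)\,d\lambda+q(\lambda)\,dw_\lambda. \]
The second stage has a globally Lipschitz drift and preserves $p_{\lambda_{j+1}}$.

For the first stage, let $\Phi_\lambda$ be the flow of $u$ started at $\lambda_j$, and put $\varrho_\lambda=(p_\lambda\circ\Phi_\lambda)\det\nb\Phi_\lambda$. Then
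\[ \partial_\lambda\sqrt{\varrho_\lambda}=\tfrac12\big((\bar W-e)\circ\Phi_\lambda\big)\sqrt{\varrho_\lambda}. \]
By a change of variables, the right side has norm $\delta(\lambda)/2$ in $L^2(dx)$. The Hellinger distance between $p_{\lambda_{j+1}}$ and the image of $p_{\lambda_j}$ under the first stage equals $\|\sqrt{\varrho_{\lambda_{j+1}}}-\sqrt{\varrho_{\lambda_j}}\|_{L^2}$. It is therefore at most $\frac12\int_{\lambda_j}^{\lambda_{j+1}}\delta\,d\lambda$.

Markov kernels do not increase $d_H$. By the triangle inequality, the final law of the split scheme is within $\frac12\int_0^1\delta\,d\lambda\le D/2$ of $p_1$. Both drifts are uniformly Lipschitz in $x$ and continuous in $\lambda$, and the noise is additive. By Gronwall's inequality, the split scheme thus converges to (\ref{flow}) as the mesh tends to zero. The first assertion follows because $d_H$ is lower semicontinuous under weak convergence.

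For the second assertion we follow the argument of \cite{GTC}. The function $e-\bar W$ has mean zero, so (A2) allows us to define $v=-\nb\cl^{-1}(e-\bar W)$, and $\|v\|_\lambda^2\le\delta(\lambda)^2/\gamma$. The curve $p_\lambda$ is a weak solution of the Fokker--Planck equation with drift $f+v$ and diffusion $Q$. These coefficients are integrable against $p_\lambda\,dx\,d\lambda$. The superposition principle \cite{Trev} then provides a weak solution of the corresponding stochastic equation with marginals $p_\lambda$. By Girsanov's theorem with localization, its relative entropy with respect to the unique solution of (\ref{flow}) is at most
\[ \frac12\int_0^1\!\!\int v^TQ^{-1}v\;p_\lambda\,dx\,d\lambda\le\frac{D^2}{2q_0\gamma}. \]
Passing to the marginals at $\lambda=1$ completes the proof.

\pf{Theorem 3.2}
With the cutoff, the function $e$ becomes
\[ W+\chi(x/R)\nb^*u_k-R^{-1}(\nb\chi)(x/R)^Tu_k. \]
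By dominated convergence, it tends to $W+\nb^*u_k$ in $L^2(p_\lambda\,dx\,d\lambda)$ as $R\to\infty$. For large $R$, the defect is therefore at most twice the right side of (\ref{upper}). Both estimates now follow from Lemma 3.1.

\pf{Theorem 3.3}
Choose integers $k_1<k_2<\cdots$ such that the last term of (\ref{general}), with $\gamma=1/l$, is at most $\sqrt n/l$ for all $k\ge k_l$. Put $\gamma_k=1/l$ for $k_l\le k<k_{l+1}$, and $\gamma_k=1$ for $k<k_1$. For each $\lambda$, the spectral projection of $\tilde e$ on $(0,\gamma_k)$ tends to zero. Its norm is at most $\|\tilde e\|_\lambda$, which is bounded in $\lambda$. Hence $D\to0$ by dominated convergence. The last assertion follows from the cutoff argument above and the first part of Lemma 3.1.

\pf{Theorem 4.1}
\noindent(1). The Exact Flow satisfies $e_0=\bar W$, so the correction in (\ref{uk}) is zero. By Theorem 4.1 of \cite{DD}, $u_0$ is the drift (\ref{ddf}) with $K=-\frac12\nb^2W$. Adding $M\Gamma M$ to $K$ adds $\Gamma\nb\log p$ to $f$ and $\Gamma+\Gamma^T$ to $Q$. Since $M$ is invertible, every admissible $K$ arises in this way.

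\smallskip\noindent(2). We have $\nb\cl\phi=(\cl+M)\nb\phi$ and $-\nb e_0=\nb\log h$, which gives the first formula. The second follows from $\Pi_1(y)=1+y$.

\smallskip\noindent(3). We have $u_k-u_\infty=\nb\cl^{-1}P_k(\cl)\tilde e$. Its norm is at most $\delta(\lambda)/\sqrt\gamma$ by (A2).

\pf{Theorems 5.1 and 5.2}
The upper bound in Theorem 5.1 follows from Theorem 3.1 with $k=\lfloor r/2\rfloor$ and $\rho$ close to $\tau$. For the lower bounds, fix $\tau'>\tau$, a number $\eta\in(0,1/2]$, and a positive smooth density $g_1$ on $\R$. The prior is $g(x)=\prod_ig_1(x_i)$.

\medskip\noindent{\em Step 1. A random likelihood.}
Put $\omega=\pi/(4\tau')$, $\zeta(t)=\tanh\omega t$ and $\tau_1=(\tau+\tau')/2$. For complex $t$ with $|\mathrm{Im}\,t|<\tau'$,
\[ 1-|\zeta|^2=\cos(2\omega\,\mathrm{Im}\,t)\,|1-\zeta^2|>0. \]
For a real sequence $\xi=(\xi_j)_{j\ge0}$ with $|\xi_j|\le2$, define
\[ w_\xi(t)=\epsilon\,(1-\zeta(t)^2)\sum_{j\ge0}\xi_j\zeta(t)^j. \]
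This function is analytic, and it is bounded by $4\epsilon/\cos(2\omega\tau_1)$ in $|\mathrm{Im}\,t|\le\tau_1$. Since $\tau_1>\tau$, Cauchy's estimates allow us to fix $\epsilon>0$ so that, on the real line and for all such $\xi$,
\begin{equation}\label{wb}
|w_\xi|\le\eta/2,\quad |w_\xi'|\le\Lambda,\quad |w_\xi''|\le1/2,\quad
|w_\xi^{(j+1)}|\le\Lambda\,j!\,\tau^{1-j}\quad(j\ge1).
\end{equation}
Let the $\xi_j$ be independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Take independent copies $\xi^1,\dots,\xi^n$ of this sequence and set
\[ W(x)=\sum_iw_{\xi^i}(x_i). \]
The derivative tensors of $W$ are diagonal. Hence $W$ satisfies (\ref{an}) and $|\nb W|\le\Lambda\sqrt n$.

Fix $\lambda$. Let $\pi_\xi\propto g_1e^{-\lambda w_\xi}$ be the one-dimensional homotopy density, and put $\mu(\xi)=\int w_\xi\pi_\xi$. Then
\[ \pi_\xi\ge e^{-\eta}g_1,\qquad \bar W=\sum_i\mu(\xi^i). \]

\noindent{\em Step 2. A shift that is invisible at a distant point.}
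Let $m=r+2$ and $T=(2\omega)^{-1}\log(8m)$, and fix a real number $x\ge T$. Let $d=(d_j)$ be the sequence of Taylor coefficients of
\[ z\mapsto\frac14\Big(\frac{z-\zeta(x)}{1-\zeta(x)z}\Big)^{2m}. \]
This function is analytic on the closed unit disc and has modulus $1/4$ on the unit circle. Hence $\sum_jd_j^2=1/16$. The addition formula for $\tanh$ gives
\[ w_d(t)=\frac\epsilon4\,(1-\zeta(t)^2)\tanh^{2m}\!\big(\omega(t-x)\big)\ge0. \]
This function has a zero of order $2m>r+2$ at $x$. If $J_x\xi$ denotes the vector of derivatives of $w_\xi$ at $x$ of orders $0,\dots,r+2$, then
\begin{equation}\label{jet}
J_x(\xi+d)=J_x\xi.
\end{equation}

The shift nevertheless changes $\mu$. For $t\le0$,
\[ \tanh\big(\omega(x-t)\big)\ge1-2e^{-2\omega T}=1-\frac1{4m}, \]
so its $2m$-th power is at least $1/2$. For $|\xi_j|\le1$ and $0\le s\le1$, the bound $|w|\le\eta/2$ gives
\[ \frac d{ds}\mu(\xi+sd)=\int w_d\Big[1-\lambda\big(w_{\xi+sd}-\mu(\xi+sd)\big)\Big]\pi_{\xi+sd}
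\ge\frac{e^{-\eta}}2\int w_d\,g_1. \]
Consequently,
\begin{equation}\label{sep}
\mu(\xi+d)-\mu(\xi)\ge\Delta_0,\qquad
\Delta_0=\frac{\epsilon e^{-\eta}}{16}\int_{-\infty}^0(1-\zeta^2)\,g_1\,dt>0.
\end{equation}
The number $\Delta_0$ does not depend on $r$, $x$, $\lambda$ or $n$.

\medskip\noindent{\em Step 3. The derivatives at $x$ do not determine $\mu$.}
The square root of the density of $\xi_j$ has a weak derivative of norm $\pi/2$ in $L^2(\R)$. A translation by $d_j$ thus moves its law by at most $\pi|d_j|/2$ in Hellinger distance. Squared Hellinger distances are subadditive over products. The laws of $\xi$ and $\xi+d$ are therefore within $\pi/8<1/2$ in total variation.

Let $\Psi$ be any Borel function, and let $G$ be the set of sequences for which $|\Psi(J_x\xi)-\mu(\xi)|<\Delta_0/2$. By (\ref{jet}) and (\ref{sep}), $\xi$ and $\xi+d$ cannot both belong to $G$. Hence
\[ 1\ge\Pr(\xi\in G)+\Pr(\xi+d\in G)\ge2\Pr(\xi\in G)-1/2. \]
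It follows that $\Pr(\xi\notin G)\ge1/4$, and so
\begin{equation}\label{one}
E\big[(\Psi(J_x\xi)-\mu(\xi))^2\big]\ge\Delta_0^2/16,\qquad x\ge T.
\end{equation}

\noindent{\em Step 4. The coordinates add up.}
Given $\xi^1,\dots,\xi^n$, draw $X$ from $p_\lambda$. The pairs $(\xi^i,X_i)$ are independent and identically distributed. Put $O_i=(X_i,J_{X_i}\xi^i)$. For a local flow of order $r$, the value $e(X)$ is a function of $O_1,\dots,O_n$. Since the conditional mean minimizes the mean square error,
\[ E\,\delta(\lambda)^2=E\Big[\Big(e(X)-\sum_i\mu(\xi^i)\Big)^2\Big]
\ge E\Var\Big(\sum_i\mu(\xi^i)\,\Big|\,O_1,\dots,O_n\Big)
=n\,E\Var\big(\mu(\xi^1)\,|\,O_1\big). \]
In the last expectation, use $\pi_\xi\ge e^{-\eta}g_1$ and apply (\ref{one}) for each $x\ge T$. Then integrate over $\lambda$. We conclude that some realization of $W$ has
\begin{equation}\label{tail}
D^2\ge\frac{e^{-\eta}\Delta_0^2}{16}\;n\int_T^\infty g_1(t)\,dt,\qquad T=\frac{2\tau'}\pi\log\big(8(r+2)\big).
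\end{equation}

For Theorem 5.2, take $g_1$ standard normal, $\Lambda=1$, $\tau'=2\tau$ and $\eta=1/2$. The required bounds on $h$ follow from (\ref{wb}). The integral in (\ref{tail}) is at least $ce^{-T^2}$, which proves that theorem.

\medskip\noindent{\em Step 5. A prior with the heaviest admissible tails.}
Put $\kappa^2=\gamma e^\eta$, and let $g_1\propto e^{-U_1}$ with
\[ U_1'(t)=2\kappa\erf(\kappa t),\qquad U_1''(t)=\frac{4\kappa^2}{\sqrt\pi}\,e^{-\kappa^2t^2}. \]
This density is log-concave. The function $U_1''$ is entire and bounded on every horizontal strip, uniformly for $\gamma\le\kappa^2\le2\gamma$. Hence (A1) holds for all $\Lambda\ge\Lambda_0(\tau,\gamma)$.

Comparing the Gaussian measure of a square with that of its inscribed disc gives $\erf^2s\ge1-e^{-s^2}$. Therefore
\[ \tfrac14(U_1')^2+\tfrac12U_1''\ge\kappa^2. \]
For $\phi\in C_c^\infty(\R)$, put $\psi=\phi'\sqrt{g_1}$. Bochner's identity and an integration by parts give
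\[ \int(\cl\phi)^2g_1=\int\Big[(\psi')^2+\big(\tfrac14(U_1')^2+\tfrac12U_1''\big)\psi^2\Big]dt
\ge\kappa^2\int\phi\,(\cl\phi)\,g_1. \]
By (a.1), the spectrum of $\cl$ for $g_1$ avoids $(0,\kappa^2)$. By (a.2) and (\ref{wb}), every $p_\lambda$ then has gap at least $e^{-\eta}\kappa^2=\gamma$. Thus (A2) holds for every realization of $W$.

Finally, $U_1'\le2\kappa$ implies $\int_T^\infty g_1\ge ce^{-2\kappa T}$. Substituting into (\ref{tail}), we obtain
\[ D^2\ge c\,n\,r^{-4\tau'\kappa/\pi}. \]
As $\tau'\downarrow\tau$ and $\eta\downarrow0$, the exponent $4\tau'\kappa/\pi$ tends to $2\alpha$. Choosing $\tau'$ and $\eta$ so that it is at most $2\alpha+2\varepsilon$ proves Theorem 5.1.

\end{document}
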